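# The price of publishing a treatment effect function under differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private estimate of the conditional average treatment effect (CATE) can be released as answers to finitely many queries or as a complete function. We determine how much more the second option costs when the covariates follow a high-dimensional factor model. For every CATE $\tau$ and small $\delta$, every $(\varepsilon,\delta)$-private published function has mean squared error at least a constant times $\inf_g\{\|g-\tau\|^2+\Omega(g)^2/(n\varepsilon)^2\}$, where $\Omega(g)$ is a trace norm of the gradient of $g$. The bound holds for any form of output, and even if the curator already knows $\tau$. For log-concave factors and sufficiently many covariates, we show that it is sharp up to logarithms, and that answering queries does not incur this cost. In a one-parameter randomized trial with $k$ hidden factors, $\tilde O(k/\varepsilon)$ patients suffice to answer polynomially many queries, whereas publishing the function takes $\tilde\Theta(k^2/\varepsilon)$.

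## 1 Introduction

Treatment effect models are trained on sensitive records and then applied to new patients. Under differential privacy (DP), their accuracy may depend on how they are made available.

**Motivating example:** *A hospital records many gene expression levels per patient. The effect of a drug depends on a few biological pathways, each of which leaves a faint trace in every gene. The hospital can return estimates for patients referred to it, or it can ship a model that other clinics evaluate themselves.*

Schröder et al. (2025) treat both use cases in their DP-CATE framework:

① *Finitely many queries.* The curator receives $d$ covariate vectors and returns $d$ estimates.

② *Functional query.* The curator publishes a function that anyone can evaluate without limit.

With the dimension and the tuning parameters held fixed, their second-stage noise adds $o(1/n)$ to the risk in both cases. We ask whether a better mechanism could make ② as accurate as ① in high dimensions. The answer is no, and we identify the extra cost of ② for each individual CATE.

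*Why is a lower bound hard to obtain?* A published function need not reveal any parameter. It may be a hash table or a deep network, and it only has to be correct on a tiny, unknown part of the covariate space. Lower bounds for private parameter estimation therefore do not apply. Nor can the argument rely on a few evaluations of the function, since those can be answered accurately. Our attack instead averages the function against the noise in the covariates. This produces a matrix that must correlate with the training records whenever the function is accurate.

**Our contributions:** (1) We prove a lower bound for every CATE and every private published function (→ Theorem 1). (2) We match it up to logarithms, for each CATE, with a mechanism that publishes a noisy linear sketch and a nonlinear decoder (→ Theorem 2). (3) For rotation-invariant models with hidden factors, we show that use case ① avoids this cost (→ Theorem 3). In one example, queries are answered at the parametric rate while no published function is consistent (→ Corollary 2).

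## 2 Related work

Three lines of work are relevant: (i) private treatment effect estimation and regression, (ii) private prediction, and (iii) lower bounds for arbitrary outputs.

**Private treatment effect estimation and regression:** The functional variant of DP-CATE adds a Gaussian process to a kernel regression, following Hall et al. (2013). Both variants also publish private nuisance functions in a first stage. Lebeda et al. (2025) avoid private nuisance models for the average treatment effect. Chen et al. (2025) characterize private linear regression under general designs, up to dimension-dependent factors. Lower bounds for private principal component analysis (Dwork et al., 2014) require the output to contain a direction or a subspace.

**Private prediction:** Dwork & Feldman (2018), Bassily et al. (2018) and Naor et al. (2023) answer prediction queries privately without publishing a model. Publishing can be harder in distribution-free classification, both for thresholds (Alon et al., 2019) and for a class constructed by Stemmer & Tsfadia (2026). These are worst-case results for particular concept classes.

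**Lower bounds for arbitrary outputs:** The closest work is Feldman et al. (2025), which builds on Brown et al. (2021). They study a Gaussian cluster in $\mathbb R^q$ of the same form as our model (1), with correlation of order $q^{-1/2}$ between records. Any accurate classifier must retain $\Omega(q/n)$ bits about its sample, and they note that this implies lower bounds under DP. They also treat mixtures of clusters.

The cost of one weak factor is thus implicit in their work, and we do not claim it as new. Our bound goes further in that it covers every regression function, factor covariance and accuracy level, and is sharp for each function. In particular, it detects a cost of nonlinearity: two bounded functions of the same covariates can need sample sizes that differ by a factor of nearly $k$.

Our privacy step is the fingerprinting argument (Bun et al., 2014) in the form of the score attack (Cai et al., 2023). Trace norms of gradients have been used as penalties in nonparametric feature learning (Follain & Bach, 2024).

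**Research gap:** We know of no earlier result that determines, for a general function, the error forced by publishing it privately.

## 3 Problem formulation

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm. The letters $c,C,C_0,C_1$ denote positive universal constants. Throughout, $n\ge2$, $0<\varepsilon\le1$, $0<\delta\le1/2$, and
$$m=n\varepsilon,\qquad \ell=\ln(2nk/\delta).$$

**Setting:** Each patient has factors $Z$ with density $\nu$ on $\mathbb B=\{z\in\mathbb R^k:\|z\|\le1/2\}$, a binary treatment $A$, and a bounded outcome $Y$. The triples $(Z_i,A_i,Y_i)$ are i.i.d. with law $P$, and $\Sigma=\mathbb E[ZZ^\top]$. The covariates are
$$X=\frac{X^\circ}{\|X^\circ\|},\qquad X^\circ=GZ+\sigma(Z)\,\xi,\qquad \sigma(z)=\sqrt{1-\|z\|^2}.\tag{1}$$
The noise $\xi\sim\mathcal N(0,I_q)$ is drawn independently for each patient. The loading matrix $G\in\mathbb R^{q\times k}$ has independent $\mathcal N(0,1)$ entries. It is drawn once and is unknown to the curator.

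This is the usual factor model, with factors $Z/\sigma(Z)$, followed by normalization to a bounded domain. All expectations include $G$, so each lower bound also holds for some fixed $G$.

**Estimand:** We assume consistency, positivity and unconfoundedness given $Z$. The target is $\tau(z)=\mathbb E[Y(1)-Y(0)\mid Z=z]$, scaled so that $|\tau|\le1$. An estimate for a new patient $(X_0,Z_0)$ is scored by its squared distance to $\tau(Z_0)$.

If $\tau$ is $\Lambda$-Lipschitz, this risk differs by at most $2\Lambda^2k/q$ from the risk for the CATE given $X$ (Supplement A).

### 3.1 Differential privacy

A mechanism is $(\varepsilon,\delta)$-DP if its output laws on any two datasets that differ in one record satisfy $Q(E)\le e^\varepsilon Q'(E)+\delta$ for all events $E$. This must hold for all datasets, whether or not they follow (1).

**Definition 1 (The two use cases).**

① A *query mechanism* receives $d$ covariate vectors and returns $d$ numbers. It must be $(\varepsilon,\delta)$-DP for every list of queries. Its risk is the mean squared error per query when the queries are $d$ independent new patients.

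② A *function mechanism* is an $(\varepsilon,\delta)$-DP mechanism that returns a function $\hat f$ on the unit sphere. Its risk is $\mathcal R(\hat f)=\mathbb E(\hat f(X_0)-\tau(Z_0))^2$. Apart from measurability, $\hat f$ is unrestricted.

The factors are *hidden* if a training record is $(X,A,Y)$, as in Schröder et al. (2025). They are *recorded* if it is $(X,Z,A,Y)$. New patients always present only $X$.

### 3.2 Problem statement

We seek the part of the risk in ② that is caused by publication alone. It turns out to be the following quantity.

**Definition 2 (Price of publication).** For a Lipschitz function $g:\mathbb B\to\mathbb R$, let
$$M_g=\Sigma^{-1/2}\,\mathbb E\big[\nabla g(Z)\nabla g(Z)^\top\big]\,\Sigma^{-1/2},\qquad \Omega(g)=\operatorname{tr}\big(M_g^{1/2}\big).$$
The price of publishing $\tau$ is
$$\Pi_m(\tau)=\inf_g\Big\{\|g-\tau\|_\nu^2+\frac{\Omega(g)^2}{m^2}\Big\}.\tag{2}$$

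We have $\operatorname{tr}M_g\le\Omega(g)^2\le\operatorname{rank}(M_g)\operatorname{tr}M_g$. The price therefore grows with the steepness of $\tau$, the weakness of the factors it uses, and the number of directions in which it varies.

## 4 Main results: the price of publication

**Overview:** We first remove the learning problem by letting the curator know $\tau$ and see the training factors. Sections 4.1 and 4.2 show that the remaining error is $\Pi_m(\tau)$, up to logarithms. Section 4.3 returns to unknown $\tau$ and hidden factors, and compares the two use cases.

### 4.1 A lower bound for complete CATE functions

**Theorem 1 (Lower bound).** *For all $q$, $k$ and $P$, every function mechanism satisfies*
$$\mathcal R(\hat f)\ \ge\ \frac{\Pi_m(\tau)}{15}-\frac{\delta^2qk}{\varepsilon^2}.$$
*This holds even if the factors are recorded and the mechanism knows $P$. It also holds with $\tau$ replaced by any other function from $\mathbb B$ to $[-1,1]$.*

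*Proof.* See Supplement B.1. The average response $g(z)=\mathbb E[\hat f(X_0)\mid Z_0=z]$ determines the bias. We show that privacy bounds $\Omega(g)$ by about $m$ times the standard deviation of $\hat f(X_0)$ around $g(Z_0)$. ∎

**A note on scope:** The last term is at most $n^{-2}$ once $\delta\le\varepsilon/(n\sqrt{qk})$. The theorem covers every private kernel regression, whatever its kernel, loss or noise. It also covers private nuisance functions, including those trained by DP-SGD.

### 4.2 A matching mechanism

Suppose that $\nu$ is known and the factors are recorded. Set $L=C_0\ell^2/n$ and $\kappa=4L\sqrt\ell/\varepsilon$, where $C_0$ is a large constant. Let $N\sim\mathcal N(0,I_k)$ be independent of $Z\sim\nu$.

**Algorithm 1 (Sketch and decode).** The input is a target $\tau:\mathbb B\to[-1,1]$ and $n$ records.

1. Choose $T=B\Sigma^{1/2}$, with $B$ positive definite and $\|B\|_F=1$, to minimize $\mathbb E\operatorname{Var}(\tau(Z)\mid TZ+\kappa N)$ to within $\delta/8$. Define the decoder $\Psi(y)=\mathbb E[\tau(Z)\mid TZ+\kappa N=y]$.
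2. Compute
$$\hat W=\arg\min_{W\in\mathbb R^{k\times q}}\ L\sum_{i=1}^n\|TZ_i-WX_i\|+\tfrac12\|W\|_F^2 .$$
3. Publish $\hat f(x)=\Psi\big((\hat W+\kappa\Xi)x\big)$, where $\Xi$ has independent $\mathcal N(0,1)$ entries.

Steps 2 and 3 use output perturbation for a Lipschitz loss (Chaudhuri et al., 2011), as DP-CATE does. Here the regression targets a linear sketch of the factors, and the nonlinearity is applied after the noise.

**Theorem 2 (Upper bound).** *Algorithm 1 is $(\varepsilon,\delta)$-DP. If $\nu$ is log-concave and $q\ge Cn^4\ell$, then for every target $\tau$,*
$$\mathcal R(\hat f)\ \le\ C\,\Pi_{m/\ell^{5/2}}(\tau)+\delta\ \le\ C\ell^5\,\Pi_m(\tau)+\delta .$$
*The bound still holds if each recorded factor vector is perturbed by at most $n^{-2}$ in norm.*

*Proof.* See Supplement B.2. ∎

### 4.3 Finitely many queries versus complete functions

Now let the factors be hidden. Fix a rotation-invariant log-concave density $\nu$, so that $\Sigma=sI$. For $\Lambda\ge1$, call a family $\mathcal P$ of laws of $(Z,A,Y)$ with $Z\sim\nu$ *$\Lambda$-regular* if:

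- it is closed under $Z\mapsto OZ$ for orthogonal $O$;
- each of its CATEs is $\Lambda$-Lipschitz on $\mathbb B$;
- for each member and each $h\in\mathbb R^k$, the laws of $(Z+h,A,Y)$ and $(Z,A,Y)$ are within $\Lambda\|h\|$ in total variation.

Let $R_{\rm qry}$ and $R_{\rm fun}$ be the minimax risks over $\mathcal P$ in use cases ① and ②, and let $\Pi^*=\sup_{P\in\mathcal P}\Pi_m(\tau_P)$.

As a benchmark, let $r(j)$ be the minimax value of $\mathbb E\|\hat\tau-\tau\|_\nu^2$ over $(1,\delta)$-DP learners that see $j$ triples $(Z,A,Y)$. This is the private risk when everyone can observe the factors.

**Theorem 3 (Both use cases).** *Let $\mathcal P$ be $\Lambda$-regular. Suppose that $\delta\le n^{-2}$, $m\ge C_1k\ell$ and $q\ge(nd\Lambda/s)^{C_1}$. With $n_0=\lfloor m/200\rfloor$,*
$$R_{\rm qry}\ \le\ r(n_0)+Cn^{-2},$$
$$\max\Big\{r(n),\ \frac{\Pi^*}{15}-\frac{\delta^2qk}{\varepsilon^2}\Big\}\ \le\ R_{\rm fun}\ \le\ C\big(r(n_0)+\ell^5\,\Pi^*+n^{-2}\big).$$

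*Proof.* See Supplement B.3. The curator recovers the factors internally, up to a rotation, from inner products between records. The map from covariates to factors is never released. ∎

For constant $\varepsilon$, the sample sizes $n_0$ and $n$ are comparable. The risk of publishing is then the benchmark plus $\Pi^*$, up to logarithms and a constant factor in the sample size. The risk of answering queries is at most the benchmark.

## 5 Examples

We evaluate the price in two settings. The proofs are in Supplement B.4.

### 5.1 Linear effects

**Corollary 1 (Weak factors cannot be published).** *Let $\nu$ be uniform on a centered axis-parallel box with coordinate variances $s_j$, and let $\tau(z)=\sum_jt_jz_j/\sqrt{s_j}$. Then*
$$\frac49\sum_j\frac{t_j^2}{1+m^2s_j^2}\ \le\ \Pi_m(\tau)\ \le\ \sum_j\frac{t_j^2}{1+m^2s_j^2}.$$

A published function thus loses a constant fraction of the effect of every factor with variance below $1/(n\varepsilon)$. Measuring more covariates does not lower the price.

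### 5.2 A nonlinear effect with one parameter

Let $\nu$ be uniform on the ball of radius $\rho\le1/2$, and put $U(z)=\min\{1,\|z\|/\rho\}^k$. Then $U(Z)$ is uniform on $[0,1]$. It is the percentile of a patient's distance from the average patient.

Consider a randomized trial with $A\sim\mathrm{Bernoulli}(1/2)$, $Y\in\{-1,1\}$, and
$$\mathbb E[Y\mid Z,A]=(A-\tfrac12)\,\theta\,U(Z),\qquad\theta\in[-1,1].$$
The CATE is $\tau=\theta U$. Since treatment is randomized, the causal assumptions also hold given $X$.

**Corollary 2 (Separation).** *This family is $\Lambda$-regular with $\Lambda=2k/\rho$. Under the conditions of Theorem 3, and if $\delta\le\varepsilon/(40n\sqrt{qk})$,*
$$R_{\rm qry}\le\frac Cm,\qquad c\min\Big\{1,\frac{k^4}{\rho^4m^2}\Big\}\ \le\ R_{\rm fun}\ \le\ \frac Cm+C\ell^5\frac{k^4}{\rho^4m^2}.$$

We draw three consequences.

(1) **Sample size.** For a small constant error, $m\gtrsim k\ell$ suffices for queries, while publishing requires $m\gtrsim k^2/\rho^2$. The extra factor $k$ comes from the shape of $\tau$. On the same covariates, the function $\sin(z_1/\sqrt s)$ has $\Omega\le(k+2)/\rho^2$.

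(2) **Inconsistency.** Take $\varepsilon=1$, $\rho=1/2$, $k=\lceil\sqrt n\rceil$ and any $d$ polynomial in $n$. For large $n$, all conditions hold with $q$ and $1/\delta$ polynomial in $n$. Queries have risk $O(1/n)$, while every function mechanism has worst-case risk at least a constant.

(3) **Private nuisance functions.** In the setting of (2), the outcome regression $\mu(\cdot,1)=\tau/2$ can be estimated without privacy at rate $n^{-1/2}$, by running the one-query mechanism at each point. No private estimator of this function is consistent. Theorem 2 of Schröder et al. (2025) states that privatization preserves an $o_P(n^{-1/4})$ nuisance rate under additional conditions. Some such conditions are therefore necessary for every method of privatization.

**Takeaway:** *Publishing can require quadratically more patients than answering queries, even when the factors explain a constant share of the covariate variance.*

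## 6 Discussion

**Applicability:** The lower bound holds in every dimension and needs no log-concavity. The upper bounds need a known log-concave factor law and polynomially many covariates. We have not optimized these polynomials, and the degree in Theorem 3 is large. We make no claim of computational efficiency.

**Open questions:** A factor $\ell^5$ separates Theorems 1 and 2. With hidden factors, we match the lower bound only under rotation invariance, and for small $\varepsilon$ there is a gap between $r(n_0)$ and $r(n)$. We also do not treat adaptively chosen queries.

**Conclusion:** In high-dimensional factor models, the two use cases of private CATE estimation have different statistical limits. The price (2) marks how far any mechanism for publishing a CATE function can be improved.

## A Supporting lemmas and definitions

We use the following known facts.

**(F1) Gaussian mechanism** (Dwork & Roth, 2014). Suppose two vectors are at distance at most $\Delta$. Adding isotropic Gaussian noise with standard deviation at least $\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ gives laws that satisfy the $(\varepsilon,\delta)$-DP inequality.

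**(F2) Brascamp & Lieb (1976).** Let a density be proportional to $\exp(-\phi(z)-z^\top Jz/2)$, where $J\succ0$ and $\phi$ is convex, possibly infinite. Then $\operatorname{Var}g\le\mathbb E[\nabla g^\top J^{-1}\nabla g]$ for Lipschitz $g$.

**(F3) Log-concave laws** (Borell, 1974; Lovász & Vempala, 2007). If $Z$ is log-concave, $H$ is a matrix and $t\ge1$, then $\|HZ\|\le Ct(\mathbb E\|HZ\|^2)^{1/2}$ with probability at least $1-e^{-t}$. A log-concave density on $\mathbb R$ with variance one is bounded by one.

**(F4) Matrix Chernoff** (Tropp, 2012). Take $j$ independent positive semidefinite $k\times k$ matrices with mean $I$ and norm at most $R$. Their sum is at least $(j/2)I$ with probability at least $1-ke^{-j/(8R)}$.

**(F5) Alignment.** For matrices $V,V'$ of equal size, $\min_{O}\|V-V'O\|_F^2$ over orthogonal $O$ is at most the sum of the absolute entries of $VV^\top-V'V'^\top$. Indeed, the minimum is at most $\|(VV^\top)^{1/2}-(V'V'^\top)^{1/2}\|_F^2$. This is at most the trace norm of $VV^\top-V'V'^\top$ (Powers & Størmer, 1970).

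**(F6) Inner products.** For $i\ne j$ and given the factors, the coordinate pairs of $(X_i^\circ,X_j^\circ)$ are i.i.d. Gaussian with unit variances and correlation $\langle Z_i,Z_j\rangle$. By Bernstein's inequality, $|\langle X_i,X_j\rangle-\langle Z_i,Z_j\rangle|\le C\sqrt{t/q}$ with probability at least $1-6e^{-t}$.

**Lemma 1.** *(i) We have $\Omega(g)=\max_b\mathbb E\langle b(Z),\Sigma^{-1/2}\nabla g(Z)\rangle$, where $b$ ranges over vector fields with $\mathbb E[b(Z)b(Z)^\top]\preceq I$.*

*(ii) We have $\Pi_m(\tau')\le2\Pi_m(\tau)+2\|\tau'-\tau\|_\nu^2$, and $\Pi_{m/a}\le a^2\Pi_m$ for $a\ge1$.*

*Proof.* For (i), apply Cauchy–Schwarz to each coordinate in an eigenbasis of $M_g$. Equality holds for $b=(M_g^{+})^{1/2}\Sigma^{-1/2}\nabla g$, where $M_g^+$ is the pseudoinverse. Part (ii) follows directly from (2). ∎

**Lemma 2.** *Let $Q,Q'$ satisfy the $(\varepsilon,\delta)$-DP inequality in both directions, and let $|t|\le M$. Then*
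$$\mathbb E_Qt\le\mathbb E_{Q'}t+2\varepsilon\,\mathbb E_{Q'}|t|+2\delta M.$$

*Proof.* Integrating over level sets gives $\mathbb E_Qt_+\le e^\varepsilon\mathbb E_{Q'}t_++\delta M$ and $\mathbb E_Qt_-\ge e^{-\varepsilon}\mathbb E_{Q'}t_--\delta M$. Subtract, and use $1-e^{-\varepsilon}\le e^\varepsilon-1\le2\varepsilon$. ∎

The next lemma combines amplification by subsampling (Kasiviswanathan et al., 2011) with a restriction to well-behaved subsets, in the spirit of Kohli & Laskowski (2023).

Partition the record indices into fixed groups, called *units*. Call some sets of units *coherent*, by a rule that depends only on the data in the set. Assume that the empty set is coherent and that subsets of coherent sets are coherent.

**Lemma 3.** *For each coherent set $\mathcal S$, let $Q_{\mathcal S}$ be an output law that depends only on the data in $\mathcal S$. Suppose that, whenever $\mathcal S\cup\{u\}$ is coherent,*
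$$Q_{\mathcal S\cup\{u\}}(E)\le e^3Q_{\mathcal S}(E)+4\delta\quad\text{for all }E.\tag{3}$$
*Draw a coherent $\mathcal S$ with probability proportional to $p^{|\mathcal S|}$, where $p=\varepsilon/22$, and output a draw from $Q_{\mathcal S}$. This mechanism is $(\varepsilon,\delta)$-DP.*

*Proof.* Take two datasets that differ only in unit $u$. Let $Q^-$ be the output law conditional on $u\notin\mathcal S$, which is the same for both.

Removing $u$ maps the coherent sets that contain $u$ injectively to those that do not, and divides their weight by $p$. Hence the output law $Q$ on either dataset satisfies
$$\frac{Q^-(E)}{1+p}\le Q(E)\le(1+pe^3)\,Q^-(E)+4p\delta .$$
The claim follows because $(1+p)(1+pe^3)\le e^{22p}$ and $4p\le1$. ∎

**The CATE given $X$.** For fixed $G$, this is $\mathbb E[\tau(Z)\mid X,G]$. The two risks mentioned in Section 3 therefore differ by $\mathbb E\operatorname{Var}(\tau(Z)\mid X,G)$.

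Given $Z=z$, column $j$ of $G$ equals $z_jX^\circ$ plus an independent $\mathcal N(0,(1-z_j^2)I_q)$ vector. It follows that $\mathbb E\|G^\top X/\sqrt q-Z\|^2\le2k/q$. For $\Lambda$-Lipschitz $\tau$, the difference of the risks is thus at most $2\Lambda^2k/q$.

## B Proofs

Write $\sigma_i=\sigma(Z_i)$, so that $3/4\le\sigma_i^2\le1$.

### B.1 Proof of Theorem 1

Clipping does not increase the risk, so assume $|\hat f|\le1$. Extend $\hat f$ to $\mathbb R^q\setminus\{0\}$ by $\hat f(x)=\hat f(x/\|x\|)$. Define
$$g(z)=\mathbb E\,\hat f\big(Gz+\sigma(z)\xi_0\big),\qquad v=\mathbb E\big(\hat f(X_0)-g(Z_0)\big)^2 .$$
Since $g(Z_0)=\mathbb E[\hat f(X_0)\mid Z_0]$,
$$\mathcal R(\hat f)=\|g-\tau\|_\nu^2+v.\tag{4}$$

**Step 1: the gradient of $g$.** Condition on $(Z_i,A_i,Y_i)_{1\le i\le n}$ and on $Z_0=z$. The $q$ rows of the matrix $(X_0^\circ,\dots,X_n^\circ)$ are then independent $\mathcal N(0,\Gamma)$ vectors, with $\Gamma_{ii}=1$ and $\Gamma_{ij}=\langle Z_i,Z_j\rangle$ for $i\neq j$. We have $\Gamma\succeq\frac34I$, and $z$ enters only through $\Gamma_{0i}=\langle z,Z_i\rangle$.

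Averaged over the coins of the mechanism, $\hat f(X_0^\circ)$ is a bounded function $F$ of this matrix, and $F$ does not depend on $z$.

Suppose first that $F$ is smooth with compact support. The identity of Price (1958), followed by Gaussian integration by parts in $\xi_0$ and $\xi_i$, gives
$$\frac{\partial\,\mathbb EF}{\partial\Gamma_{0i}}=\sum_{a=1}^q\mathbb E\frac{\partial^2F}{\partial x_{0a}\,\partial x_{ia}}=\frac{\mathbb E[F\,\langle\xi_0,\xi_i\rangle]}{\sigma(z)\,\sigma_i}.$$
The first and last expressions both integrate $F$ against finite signed measures. They therefore agree for all bounded measurable $F$.

These derivatives are uniformly bounded, so we may average over the conditioning. Thus $g$ is Lipschitz on $\mathbb B$, and
$$\nabla g(z)=\sum_{i=1}^n\mathbb E\Big[\hat f\big(Gz+\sigma(z)\xi_0\big)\,\frac{\langle\xi_0,\xi_i\rangle}{\sigma(z)\,\sigma_i}\,Z_i\Big].\tag{5}$$

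**Step 2: the attack matrix.** Fix a vector field $b$ with $\mathbb E[bb^\top]\preceq I$. For a fixed function $f$ with $|f|\le1$ and a fixed $G$, define
$$h(z)=\mathbb E_{\xi_0}\big[f(Gz+\sigma(z)\xi_0)\,\xi_0\big]\in\mathbb R^q,\qquad H(f,G)=\mathbb E_{Z_0}\Big[\frac{h(Z_0)\,b(Z_0)^\top}{\sigma(Z_0)}\Big]\in\mathbb R^{q\times k}.$$
The coordinates of $\xi_0$ are centered and orthonormal. Bessel's inequality therefore gives $\|h(z)\|^2\le\operatorname{Var}_{\xi_0}f(Gz+\sigma(z)\xi_0)$.

Since $\mathbb E[bb^\top]\preceq I$, row $a$ of $H$ has squared norm at most $\mathbb E[h_a(Z_0)^2/\sigma(Z_0)^2]$. Summing over the rows,
$$\|H(f,G)\|_F^2\le\tfrac43,\qquad\mathbb E\|H(\hat f,G)\|_F^2\le\tfrac43v.\tag{6}$$

Put $\zeta_i=\Sigma^{-1/2}Z_i$ and $t_i(f)=\xi_i^\top H(f,G)\,\zeta_i/\sigma_i$. By (5),
$$\mathbb E\langle b(Z_0),\Sigma^{-1/2}\nabla g(Z_0)\rangle=\sum_{i=1}^n\mathbb E\,t_i(\hat f).\tag{7}$$

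**Step 3: privacy.** Let $\hat f'$ be the output when record $i$ is replaced by an independent patient with the same $G$. The pair $(\hat f',G)$ has the law of $(\hat f,G)$ and is independent of $(\xi_i,Z_i)$. Using $\mathbb E[\zeta_i\zeta_i^\top]=I$ and (6),
$$\mathbb E\,t_i(\hat f')=0,\qquad\mathbb E\,t_i(\hat f')^2\le\tfrac43\,\mathbb E\|H(\hat f',G)\|_F^2\le\tfrac{16}9v .$$
Also $|t_i(f)|\le\frac43\|\xi_i\|\|\zeta_i\|$ for every $f$, and this bound has mean at most $\frac43\sqrt{qk}$.

Apply Lemma 2 conditionally on $G$ and on all patient variables, and then average:
$$\mathbb E\,t_i(\hat f)\le\tfrac83\big(\varepsilon\sqrt v+\delta\sqrt{qk}\big).$$
By (7) and Lemma 1(i), $\Omega(g)\le\frac83\big(m\sqrt v+n\delta\sqrt{qk}\big)$. Hence
$$\frac{\Omega(g)^2}{m^2}\le15\Big(v+\frac{\delta^2qk}{\varepsilon^2}\Big).$$
Inserting this $g$ into (2) and using (4) proves the theorem. ∎

### B.2 Proof of Theorem 2

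**Step 1: privacy.** The objective is $1$-strongly convex, and each summand is $L$-Lipschitz in $W$ because $\|X_i\|=1$. For neighboring datasets, adding the two strong convexity inequalities gives $\|\hat W-\hat W'\|_F^2\le2L\|\hat W-\hat W'\|_F$. The sensitivity is therefore at most $2L$, and (F1) applies.

**Step 2: the ideal sketch.** Let $g$ be Lipschitz and let $T=B\Sigma^{1/2}$ be any candidate in Algorithm 1. Given $TZ+\kappa N$, the law of $Z$ has the form in (F2) with $J=T^\top T/\kappa^2$. Hence
$$\mathbb E\operatorname{Var}(g(Z)\mid TZ+\kappa N)\le\kappa^2\operatorname{tr}(B^{-2}M_g).$$
Take $B^2$ proportional to $(M_g+aI)^{1/2}$, with trace one, and let $a\downarrow0$. The right side tends to $\kappa^2\Omega(g)^2$. The matrix $T$ chosen by the algorithm therefore satisfies
$$\mathbb E\big(\Psi(TZ+\kappa N)-\tau(Z)\big)^2\le2\,\Pi_{1/\kappa}(\tau)+\delta/8.\tag{8}$$

**Step 3: the fitted sketch.** We show that, with probability at least $1-\delta/16$,
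$$\|\hat WX_0-TZ_0\|\le L.\tag{9}$$
The argument uses the familiar fact that high-dimensional noise acts as a ridge in the Gram matrix (e.g., El Karoui, 2010).

Let $S=I+\sum_{j=1}^nZ_jZ_j^\top/\sigma_j^2$. Let $S_i$ be the same sum without term $i$, and put $S_0=S$. Each of the following holds with probability at least $1-\delta/48$, simultaneously for all indices in $\{0,\dots,n\}$.

(a) We have $|\langle X_i,X_j\rangle-\langle Z_i,Z_j\rangle|\le\gamma:=1/(4n^2)$ for $i\ne j$. This follows from (F6) and $q\ge Cn^4\ell$.

(b) We have $S_i\succeq n\Sigma/(C\ell)$. To see this, put $\lambda=C'\ell/n$ for a large constant $C'$. If $\lambda>1$, the claim follows from $S_i\succeq I\succeq\Sigma$. Otherwise, apply (F4) to the matrices
$$(\Sigma+\lambda I)^{-1/2}(Z_jZ_j^\top+\lambda I)(\Sigma+\lambda I)^{-1/2},$$
which have mean $I$ and norm at most $2/\lambda$. This gives $C'\ell S_i\succeq\sum_{j\ne i}(Z_jZ_j^\top+\lambda I)\succeq(n-1)\Sigma/2$, where $j$ runs over training indices.

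(c) We have $\|TS_i^{-1}Z_i\|\le C\ell\,\|TS_i^{-1}\Sigma^{1/2}\|_F$. This follows from (F3), since $Z_i$ is independent of $S_i$.

By (b), $\|TS_i^{-1}\Sigma^{1/2}\|_F\le\|B\|_F\|\Sigma^{1/2}S_i^{-1}\Sigma^{1/2}\|\le C\ell/n$. By the Sherman–Morrison formula, $S^{-1}Z_i$ is $S_i^{-1}Z_i$ times a number in $(0,1]$. For large $C_0$, we conclude that
$$\|TS^{-1}Z_i\|\le L/4\qquad(0\le i\le n).\tag{10}$$

Let $\mathbf Z$ be the $n\times k$ matrix of training factors, and $\tilde{\mathbf Z}$ its recorded, possibly perturbed, version. Let $K$ be the Gram matrix of $X_1,\dots,X_n$. Put $D=\operatorname{diag}(\sigma_i^2)$ and $K_0=\mathbf Z\mathbf Z^\top+D$.

Both $K$ and $K_0$ have unit diagonal. By (a), $\|K-K_0\|\le n\gamma$, and so $K\succeq I/2$. Define
$$\alpha=K^{-1}\tilde{\mathbf Z}T^\top,\qquad\alpha^0=K_0^{-1}\mathbf ZT^\top=D^{-1}\mathbf ZS^{-1}T^\top .$$
The last equality holds because $K_0D^{-1}\mathbf Z=\mathbf ZS$. By (10), the rows $\alpha_i^0$ have norm at most $L/3$. Moreover,
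$$\alpha-\alpha^0=K^{-1}\big[(\tilde{\mathbf Z}-\mathbf Z)T^\top-(K-K_0)\alpha^0\big].$$
Since $\|T\|\le1/2$ and $L\ge6/n$, this gives
$$\|\alpha-\alpha^0\|_F\le n^{-3/2}+\frac{L}{6\sqrt n}\le\frac L{3\sqrt n}.$$

The matrix $W=\sum_i\alpha_iX_i^\top$ fits every recorded target exactly, and $\|\alpha_i\|\le L$ for all $i$. These facts verify the subgradient condition for the minimizer, so $\hat W=W$.

Finally,
$$\sum_i\alpha_i^0\langle Z_i,Z_0\rangle=TS^{-1}(S-I)Z_0=TZ_0-TS^{-1}Z_0 .$$
Together with (a) and (10), this yields
$$\|\hat WX_0-TZ_0\|\le\sqrt n\,\|\alpha-\alpha^0\|_F+\frac{n\gamma L}3+\frac L4\le L,$$
which is (9).

**Step 4: combining the bounds.** Since $\|X_0\|=1$, the vector $\Xi X_0$ is standard Gaussian and independent of the data and the new patient. On the event (9), the input of $\Psi$ is the ideal sketch shifted by at most $1/(4\sqrt\ell)$ standard deviations.

Under the shifted Gaussian law, the likelihood ratio to the unshifted law is at most $2$, except with probability $e^{-2\ell}$. The loss is at most $4$. By (8),
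$$\mathcal R(\hat f)\le4\,\Pi_{1/\kappa}(\tau)+\delta/4+4e^{-2\ell}+\delta/4\le4\,\Pi_{1/\kappa}(\tau)+\delta.$$
Since $1/\kappa=m/(4C_0\ell^{5/2})$, Lemma 1(ii) completes the proof. ∎

### B.3 Proof of Theorem 3

**Lower bounds.** The bound involving $\Pi^*$ is Theorem 1.

For the other bound, take any function mechanism and $n$ triples $(Z,A,Y)$. Simulate $G$ and the covariates, run the mechanism, and return $z\mapsto\mathbb E_\xi\hat f(Gz+\sigma(z)\xi)$. This learner is $(1,\delta)$-DP, and by Jensen's inequality its risk is at most $\mathcal R(\hat f)$. Hence $R_{\rm fun}\ge r(n)$.

**The mechanism.** We treat both upper bounds together. In use case ②, the list of queries is empty. Fix a $(1,\delta)$-DP learner on $n_0$ triples, with values in $[-1,1]$ and worst-case risk at most $r(n_0)+n^{-2}$. Put
$$\beta=\frac1{\Lambda n^4},\qquad\eta=\frac{\beta^2}{2n^4(n+d)^2}.$$

The units are $\lfloor n/(4k)\rfloor$ *blocks* of $2k$ records each, and the remaining records as *singletons*. Split each block into halves $I$ and $J$. Define $c_I(x)=(\langle X_i,x\rangle)_{i\in I}$, define $c_J$ likewise, and let $C_{JI}=(\langle X_j,X_i\rangle)_{j\in J,i\in I}$. The kernel of the block is
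$$K_{IJ}(x,x')=c_I(x)^\top C_{JI}^{-1}\,c_J(x'),$$
or zero if $C_{JI}$ is singular.

A set $\mathcal S$ of units is coherent if it has a *witness*. This is a family of vectors $w_j\in\mathbb R^k$, indexed by the singletons in $\mathcal S$ and by the queries, such that
$$|K_{IJ}(X_j,X_{j'})-\langle w_j,w_{j'}\rangle|\le\eta$$
for every block in $\mathcal S$ and all such indices $j,j'$, including $j=j'$. The empty set is coherent, and subsets of coherent sets are coherent.

Draw $\mathcal S$ as in Lemma 3. The law $Q_{\mathcal S}$ is defined by the following steps, the first of which is a test in the style of Dwork & Lei (2009).

1. Add standard Laplace noise to the number of blocks in $\mathcal S$. If the result is at most $\ell+1$, output zero and stop.
2. Take the lexicographically smallest witness, or zero if $\mathcal S$ has no block. Draw a uniformly random orthogonal $O$ and independent $N_j\sim\mathcal N(0,I_k)$. Let $\tilde Z_j$ be the projection of $Ow_j+\beta N_j$ onto $\mathbb B$.
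3. Take the first $2n_0$ singletons of $\mathcal S$, with $\tilde Z_j$ as their factors. Pad with a fixed dummy record if needed, and shuffle. Run the learner on the first half to obtain $\hat\tau$.
4. In use case ①, answer query $j$ with $\hat\tau(\tilde Z_j)$. In use case ②, run Algorithm 1 on the second half, with target $\hat\tau$ and budget $(1,\delta)$.

**Privacy.** We verify (3). Adding a unit changes the probability of each outcome of step 1 by a factor of at most $e$. If $\mathcal S$ has no block, then $\mathcal S\cup\{u\}$ passes step 1 with probability at most $e^{-\ell}\le\delta$, and (3) follows.

Otherwise the two sets share a block. On the common indices, the Gram matrices of their witnesses differ by at most $2\eta$ per entry. By (F5), after a rotation the witnesses are within Frobenius distance
$$(n+d)\sqrt{2\eta}=\beta/n^2.\tag{11}$$
The uniform $O$ absorbs this rotation. Since $\ell\le n$, (F1) shows that the two laws of the common $\tilde Z_j$ satisfy the $(1,\delta)$-DP inequality.

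Given these vectors, adding $u$ replaces at most one element of the multiset in step 3. Steps 3 and 4 are $(1,\delta)$-DP in this multiset, because they use disjoint halves of it.

Chaining the three comparisons gives a factor $e^3$ and an additive term $(1+e)\delta\le4\delta$. This proves (3), and Lemma 3 gives $(\varepsilon,\delta)$-DP.

**Recovery of the factors.** Now let the data follow (1). Write $\mathbf Z_I$ for the $k\times k$ factor matrix of a half-block.

By (F3), each row of $\mathbf Z_I$ is at distance at least $\sqrt s\,n^{-3}$ from the span of the other rows, except with probability $2n^{-3}$. The least singular value is at least the smallest such distance divided by $\sqrt k$. With probability at least $1-2n^{-2}$, all half-blocks therefore have least singular value at least $a:=\sqrt s\,n^{-4}$.

By (F6), with probability at least $1-n^{-2}$, all covariate inner products between distinct patients are within $\gamma'=C\sqrt{\ln(n+d)/q}$ of their factor counterparts.

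With exact inner products, the kernel of a block would equal
$$Z_j^\top\mathbf Z_I^\top(\mathbf Z_J\mathbf Z_I^\top)^{-1}\mathbf Z_JZ_{j'}=\langle Z_j,Z_{j'}\rangle .$$
If $k\gamma'\le a^2/2$, the errors change the inverse by at most $2k\gamma'/a^4$ in norm, and the kernel by at most $4k^2\gamma'/a^4$. For large $C_1$, the assumption on $q$ ensures this condition and makes the last bound at most $\eta$. The true factors are then a witness for the set of all units.

On this event every set is coherent, so $\mathcal S$ contains each unit independently with probability $p/(1+p)\ge\varepsilon/23$. The expected numbers of blocks and singletons in $\mathcal S$ are at least $m/(184k)$ and $m/46$. Since $m\ge C_1k\ell$, Chernoff's bound shows that step 1 passes, $\mathcal S$ has a block, and no padding is needed, except with probability $Cn^{-2}$.

By the argument for (11), the chosen witness is within $\beta/n^2$ of a rotation of the true factors. At a total cost of $Cn^{-2}$ in total variation, we may therefore assume that the $2n_0$ records are i.i.d. and that $\tilde Z_j$ is the projection of $OZ_j+\beta N_j$, with $O$ independent of everything else.

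**Risk.** Condition on $O$. The law of $(OZ,A,Y)$ lies in $\mathcal P$, with CATE $\tau^O(z)=\tau(O^\top z)$. By regularity, the input of the learner is within $n_0\Lambda\beta\sqrt k\le n^{-2}$ in total variation of an exact sample from this law. Hence
$$\mathbb E\|\hat\tau-\tau^O\|_\nu^2\le r(n_0)+Cn^{-2}.\tag{12}$$

In use case ①, each query has $\tilde Z_j$ independent of $\hat\tau$, with a law within $\Lambda\beta\sqrt k$ of $\nu$. Also $\mathbb E|\tau^O(\tilde Z_j)-\tau(Z_j)|\le\Lambda\beta\sqrt k$. Since all values are bounded, (12) gives the bound on $R_{\rm qry}$.

In use case ②, the second half and the new patient follow (1) with factors $OZ$ and loadings $GO^\top$, independently of $\hat\tau$. By Markov's inequality, all perturbations $\beta\|N_j\|$ are at most $n^{-2}$, except with probability $n^{-2}$. Theorem 2 and Lemma 1(ii) give
$$\mathbb E\big(\hat f(X_0)-\hat\tau(OZ_0)\big)^2\le C\,\mathbb E\,\Pi_{n_0/\ell^{5/2}}(\hat\tau)+Cn^{-2}\le C\big(\ell^5\Pi^*+\mathbb E\|\hat\tau-\tau^O\|_\nu^2+n^{-2}\big).$$
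Together with (12), this proves the upper bound on $R_{\rm fun}$. ∎

### B.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Here $Z_j$ denotes coordinate $j$ of $Z$, which is uniform on $[-\sqrt{3s_j},\sqrt{3s_j}]$. For Lipschitz $g$, put $w_j=\mathbb E[g(Z)Z_j]/\sqrt{s_j}$. Integration by parts gives $\mathbb E[gZ_j]=\frac12\mathbb E[(3s_j-Z_j^2)\,\partial_jg]$, so $|w_j|\le\frac32\sqrt{s_j}\,\|\partial_jg\|_\nu$. Therefore
$$\Omega(g)^2\ge\operatorname{tr}M_g\ge\frac49\sum_j\frac{w_j^2}{s_j^2},\qquad\|g-\tau\|_\nu^2\ge\sum_j(w_j-t_j)^2 .$$
For linear $g$, the matrix $M_g$ has rank at most one, so $\Omega(g)^2=\sum_jw_j^2/s_j^2$, and the second inequality is an equality. Both bounds now follow from
$$\min_w\Big\{(w-t)^2+\frac{w^2}{m^2s^2}\Big\}=\frac{t^2}{1+m^2s^2}.\qquad∎$$

**Corollary 2.** The family is rotation-invariant, and $U$ is $(k/\rho)$-Lipschitz. A shift by $h$ moves $\nu$ by at most $k\|h\|/\rho$ in total variation, and moves the conditional law of $(A,Y)$ by at most $k\|h\|/(4\rho)$. This proves regularity. Here $s=\rho^2/(k+2)$.

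The statistic $\frac6j\sum_{i\le j}(2A_i-1)Y_iU(Z_i)$ is unbiased for $\theta$, with variance at most $36/j$ and sensitivity at most $12/j$. Adding Laplace noise gives $r(j)\le C/j$.

For the upper bound on the price, take $g=0$ or $g=\tau$. Since $\|\nabla\tau\|\le k/\rho$,
$$\Omega(\tau)^2\le k\operatorname{tr}M_\tau\le\frac{k^3}{\rho^2s}\le\frac{3k^4}{\rho^4}.$$
Hence $\Pi^*\le\min\{1,3k^4/(\rho^4m^2)\}$.

For the lower bound, take $\theta=1$ and $b(z)=(\sqrt k/\rho)(1-U(z))\,z$. Then $\mathbb E[bb^\top]\preceq(ks/\rho^2)I\preceq I$. The field $b$ vanishes on the boundary of the support, and $\operatorname{div}b=(k^{3/2}/\rho)(1-2U)$. By Lemma 1(i) and the divergence theorem, every Lipschitz $g$ satisfies
$$\Omega(g)\ge\frac{k^2}{\rho^2}\,\big|\mathbb E[g\,(2U-1)]\big| .$$
Since $U(Z)$ is uniform, $\mathbb E[\tau(2U-1)]=1/6$ and $\|2U-1\|_\nu^2=1/3$. Thus
$$\frac16\le\frac{\rho^2}{k^2}\Omega(g)+\frac{\|g-\tau\|_\nu}{\sqrt3}\le\Big(\frac{\rho^4m^2}{k^4}+\frac13\Big)^{1/2}\Big(\frac{\Omega(g)^2}{m^2}+\|g-\tau\|_\nu^2\Big)^{1/2}.$$
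It follows that $\Pi^*\ge\frac1{48}\min\{1,k^4/(\rho^4m^2)\}$.

In particular, $\Pi^*/15\ge1/(720n^2)$. The assumption on $\delta$ gives $\delta^2qk/\varepsilon^2\le1/(1600n^2)$, which is less than half of this. Theorem 3 now yields all three bounds. ∎
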